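\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumptions}{Assumptions}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Xfree}{X_{\mathrm{free}}}
\newcommand{\xs}{x_{\mathrm{start}}}
\newcommand{\xe}{x_{\mathrm{end}}}
\newcommand{\Extend}{\texttt{Extend}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Sierp}{\mathcal S}

\begin{document}

\title{The connection threshold of probabilistic roadmaps for non-Euclidean and multi-vehicle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a geodesic state space that is $Q$-Ahlfors-regular on small scales, PRM* with $n$ uniform samples is known to be asymptotically optimal when its connection radius satisfies $nr_n^Q\geq C\log n$. This condition uses only the dimension of the space. We find the correct condition, up to a constant factor, in every such space. For radii decreasing to zero, the threshold for $nr_n^Q$ is $h(r_n)+\log\log(1/r_n)$, where $h(r)=O(\log(1/r))$ is the exponential growth rate of the number of minimal cuts in balls at resolution $r$. Above the threshold, PRM* is almost surely asymptotically optimal, uniformly over tasks of a given relative clearance whose size is not below the scale $r_n$. Below it, with the endpoints attached using the same radius, even completeness fails in this uniform almost-sure sense. For the Reeds-Shepp car, and for every fleet of two or more systems with any $\ell^p$ coupling, the threshold is $\log\log n$, and $nr_n^Q\to\infty$ already gives optimality in probability. A family of fractals that includes the Sierpinski gasket has thresholds ranging from $\log\log n$ to $\log n$.
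\end{abstract}

\begin{IEEEkeywords}
Sampling-based motion planning, asymptotic optimality, nonholonomic systems, multi-robot systems, metric measure spaces, percolation.
\end{IEEEkeywords}

\section{Introduction}

This paper determines how large the connection radius of PRM* must be in a geodesic, Ahlfors-regular state space. The existing guarantee at this level of generality asks each of the $n$ samples to have about $\log n$ neighbors. We show that the number needed depends on how easily the space can be cut, and we prove matching upper and lower bounds for it.

\subsection{Motion Planning}

A probabilistic roadmap \cite{PRM} samples the free space and joins nearby samples by collision-free trajectories. In dimension $Q$, a connection radius $r_n$ leads to about $nr_n^Q$ collision checks per sample, so one wants the smallest radius that still gives near-optimal trajectories.

Karaman and Frazzoli \cite{KF} proved that in Euclidean space $nr_n^Q\geq C\log n$ suffices for almost-sure asymptotic optimality, and named the resulting algorithm PRM*. Schmerling, Janson, and Pavone \cite{SJP} gave a guarantee with a logarithmic number of neighbors for driftless nonholonomic systems. Lukyanenko and Soudbakhsh \cite[Thm.~II.1]{LS} then extended the condition $nr_n^Q\geq C\log n$ to all geodesic spaces that are $Q$-Ahlfors-regular on small scales. Their theorem also covers RRT and RRT*, which we do not treat here.

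The logarithm is the right order for connecting \emph{all} of the samples, on fractals as well as in Euclidean space \cite{KLS}. A planner needs only one good path, however. In Euclidean space, Solovey and Kleinbort \cite{SK} showed that a bounded number of neighbors gives a path within a constant factor of the optimum, provided that a larger radius is used at the two endpoints. Their proof uses Euclidean percolation theory. Bounds on path lengths in percolation are known for lattices \cite{AP} and for transitive graphs of polynomial growth \cite{GP}. A general state space has no symmetry and may have bottlenecks at every scale, so these results do not apply to it.

Our first contribution, Theorem~\ref{thm:main}, is the sharp form of the PRM* guarantee of \cite{LS}, under the same assumptions on the space. We define a deterministic quantity $h(r)$, the \emph{cut entropy}, and prove that the threshold is
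\[
 nr_n^Q\asymp h(r_n)+\log\log(1/r_n).
\]
The right side is always $O(\log(1/r_n))$, which recovers the earlier guarantee. Sharpness refers to almost-sure convergence that is uniform over tasks, as in Definition~\ref{def:uniform}.

Counting cuts is the classical way to show that a path exists. The main new step, Lemma~\ref{lem:links}, shows that the same count also controls the \emph{length} of the path, up to a factor $1+o(1)$. For the lower bound we adapt an argument of Easo, Severo, and Tassion \cite{EST}, who showed that good connectivity of percolation forces minimal cuts to be few. See \cite{Bassil} for related work on vertex cuts.

\subsection{Multi-vehicle motion planning}

In \cite{LS}, a fleet is modeled by the product of the individual state spaces with an $\ell^p$ combination of their metrics. Our second contribution is to show that every such product of two or more spaces has threshold $\log\log n$, whatever the factors and the coupling parameter. A fixed task then needs $O(n\log\log n)$ expected collision checks in place of $O(n\log n)$. For convergence in probability, which is how asymptotic optimality is defined in \cite{LS}, the condition $nr_n^Q\to\infty$ is enough. Both conclusions hold in any space where small balls can be bypassed by short detours, including the state space of a single Reeds-Shepp car.

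\subsection{Outline of the paper}

Section~\ref{sec:theory} defines the cut entropy, states and proves the main theorem, and ends with the results for fleets. Section~\ref{sec:applications} computes the threshold for robots on rails, for Reeds-Shepp vehicles, and for a family of fractals.

\section{Algorithms and Convergence Guarantees}
\label{sec:theory}

\subsection{Mathematical Preliminaries}

Let $(X,d,\mu)$ be a metric space with a Borel measure, and write $B(x,t)$ for an open ball. A \emph{trajectory} is a continuous path. It is a \emph{geodesic} if its length is the distance between its endpoints. Throughout, any two points of $X$ are joined by a geodesic, and $X$ is $Q$-Ahlfors-regular on small scales for some $Q>0$. After rescaling the metric, the latter means that
\begin{equation}\label{eq:ahlfors}
 C_0^{-1}t^Q\leq\mu(B(x,t))\leq C_0t^Q\qquad(x\in X,\ 0<t\leq1).
\end{equation}
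We also fix a number $M\geq C_0$, which will bound the volume of the sampled region. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $Q,C_0,M$ and may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$. A radius $r$ is \emph{small} if it is below such a constant. In particular, $\log\log(1/r)\geq1$ for small $r$.

For small $r$, put
\[
 \rho=r/8,\qquad R=\lfloor 1/(10r)\rfloor,
\]
and fix a maximal subset $Z\subset X$ with pairwise distances at least $\rho$. Every point of $X$ is at distance less than $\rho$ from $Z$. The \emph{net graph} has vertex set $Z$, with an edge between vertices at distance at most $3\rho$. Write $D$ for its graph metric and $\B(u,t)=\{v\in Z:D(u,v)\leq t\}$. A \emph{walk} is a finite sequence of vertices, with at least one step, in which consecutive vertices are equal or adjacent.

A trajectory of length $L$ between two vertices is \emph{shadowed} by a walk between them that has at most $L/\rho+1$ steps and stays within $\rho$ of the trajectory. To see this, cut the trajectory into pieces of length at most $\rho$ and move each division point to a nearby vertex. It follows that
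\begin{equation}\label{eq:compare}
 \tfrac12\rho D(u,v)\leq d(u,v)\leq3\rho D(u,v).
\end{equation}
Let $1\leq t\leq t'\leq4R$, and let $F\subset\B(u,t')$ have pairwise $D$-distances at least $t$. The balls of radius $\rho t/4$ about the points of $F$ are disjoint and lie in $B(u,4\rho t')$, so
\begin{equation}\label{eq:packing}
 |F|\leq C(t'/t)^Q.
\end{equation}

\begin{defi}
Let $u\in Z$, $1\leq t\leq R$, and $v\in\B(u,t)$. A \emph{cut} for $(u,v,t)$ is a subset of $\B(u,t)$ that meets every walk from $u$ to $v$ inside $\B(u,t)$. It is \emph{minimal} if no proper subset is a cut. Let $\mathcal N_m(u,v,t)$ be the number of minimal cuts with $m$ vertices, and set
\[
 \kappa(r)=\sup_{u,v,t}\ \sup_{m\geq1}\ \mathcal N_m(u,v,t)^{1/m}.
\]
The \emph{cut entropy} and the \emph{threshold function} of $X$ are
\[
 h(r)=\log\kappa(r),\qquad \Phi(r)=h(r)+\log\log(1/r).
\]
\end{defi}

Cuts are nonempty, and $\{u\}$ and $\{v\}$ are always minimal cuts. Since $\mathcal N_m\leq|\B(u,R)|^m$, \eqref{eq:packing} gives
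\begin{equation}\label{eq:trivial}
 0\leq h(r)\leq Q\log(1/r)+C.
\end{equation}

We use two standard facts from probability. First, if the number of independent samples is itself an independent Poisson variable, then the samples form a Poisson process, whose restrictions to disjoint sets are independent. Second, suppose that the vertices of a graph are independently open or closed. Harris's inequality \cite{Harris} states that $\PP(E\cap E')\geq\PP(E)\PP(E')$ whenever both events are preserved by opening more vertices. A set or a walk is called open (closed) if all of its vertices are.

\subsection{Assumptions, Algorithms, and Guarantees}

\begin{problem}
A \emph{task} consists of a Borel set $\Xfree\subset X$ with $0<\mu(\Xfree)\leq M$ and two distinct points $\xs,\xe\in\Xfree$. A \emph{solution} is a trajectory in $\Xfree$ from $\xs$ to $\xe$. It has \emph{clearance} $\delta$ if $B(x,\delta)\subset\Xfree$ for each of its points $x$. The task is \emph{robustly feasible} if some solution has positive clearance, and $L^*$ denotes the infimum of the lengths of such solutions.
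\end{problem}

We make the same assumptions as \cite{LS}.

\begin{assumptions}\label{ass:basic}
The space satisfies \eqref{eq:ahlfors}. The function $\Extend(x,y)$ returns a geodesic from $x$ to $y$. The samples form one infinite sequence of independent points, uniformly distributed on $\Xfree$ with respect to $\mu$. As usual, the collision test is taken to be measurable.
\end{assumptions}

\begin{algorithm}[PRM*]
Given $n$ and $r$, take as vertices $\xs$, $\xe$, and the first $n$ samples. Include the edge $(x,y)$ when $d(x,y)\leq r$ and $\Extend(x,y)\subset\Xfree$. Return a shortest path from $\xs$ to $\xe$.
\end{algorithm}

Let $Y(n,r)$ be the length of this path, or $\infty$ if there is none. It is nonincreasing in both arguments. For a sequence of radii, write $Y_n=Y(n,r_n)$.

A roadmap planner is meant to serve many queries, so we ask for guarantees that do not depend on the position or the scale of the task.

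\begin{defi}\label{def:uniform}
A solution of length $L<\infty$ and clearance $\delta$ is \emph{resolved at radius $r$} if $L\geq r$ and $10r\leq\delta\leq1$. PRM* is \emph{uniformly optimal} if, for all $\epsilon,\theta>0$,
\[
 \sup\ \PP\bigl(Y_k>(1+\epsilon)L\text{ for some }k\geq n\bigr)\longrightarrow0\qquad(n\to\infty).
\]
The supremum is over all tasks and solutions that are resolved at radius $r_n$ and have $\delta\geq\theta L$. PRM* is \emph{uniformly complete} if the same holds with the event $Y_k=\infty$ in place of $Y_k>(1+\epsilon)L$.

A task is \emph{straight at radius $r$} if it is solved by a geodesic of length $L\in(r,1/10]$ with clearance $10L$.
\end{defi}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:basic}, there are constants $0<a_-<a_+$, depending only on $Q,C_0,M$, such that the following hold for every nonincreasing sequence $r_n\to0$.
\begin{enumerate}
\item If $nr_n^Q\geq a_+\Phi(r_n)$ for all large $n$, then PRM* is uniformly optimal. In particular, every robustly feasible task satisfies $\limsup_nY_n\leq L^*$ with probability 1.
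\item If $nr_n^Q\leq a_-\Phi(r_n)$ for all large $n$, then PRM* is not uniformly complete. More precisely, at least one of the following occurs:
\begin{enumerate}
\item for infinitely many $n$, some task that is straight at radius $r_n$ has $\PP(Y_n<\infty)<r_n$;
\item some fixed task, straight at all sufficiently small radii, has $Y_n=\infty$ infinitely often with probability 1.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{remark}
By \eqref{eq:trivial}, part 1 applies to $r_n=C(\log n/n)^{1/Q}$, and larger radii only decrease $Y_n$. So part 1 contains the PRM* statement of \cite[Thm.~II.1]{LS}. That paper does not add the endpoints to the roadmap and accepts paths that begin and end near them. Deleting our first and last edges gives such a path. If $\Xfree$ is open, then every solution has positive clearance, and part 1 gives $Y_n\to L^*$.
\end{remark}

\begin{remark}
Part 2 concerns the worst case over tasks, with the endpoints attached at radius $r_n$. It does not say that every task fails. If one asks only for convergence in probability, the term $\log\log(1/r)$ can be removed in some spaces (Theorem~\ref{thm:detour}) and cannot in others (Theorem~\ref{thm:fractal}).
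\end{remark}

The theorem follows from two statements about a single roadmap. In both, $r$ is small and $\lambda=nr^Q$.

\begin{prop}\label{prop:upper}
There is a constant $C_1$ such that, if $\lambda\geq C_1\Phi(r)$, the following holds. For every task, every solution of length $L$ and clearance $\delta$ that is resolved at radius $r$, and every $\epsilon\geq C\lambda^{-1/Q}$,
\begin{equation}\label{eq:finite}
 \PP\bigl(Y(n,r)>(1+\epsilon)L\bigr)\leq C\Bigl(1+\frac L\delta\Bigr)e^{-c\lambda}+\frac{C}{\epsilon Ln^{1/Q}}.
\end{equation}
\end{prop}

Since $L\geq r$, the last term is at most $C\epsilon^{-1}\lambda^{-1/Q}$.

\begin{prop}\label{prop:lower}
There is a constant $C_2$ with the following property. If $\PP(Y(n,r)<\infty)\geq r$ for every task that is straight at radius $r$, then
\[
 h(r)\leq C_2\bigl(\lambda+\log\log(1/r)\bigr).
\]
\end{prop}

Together these show that completeness implies near-optimality. If $n$ samples solve each straight task with probability at least $r$, then \eqref{eq:finite} holds once the number of samples is raised to $C(n+r^{-Q}\log\log(1/r))$. Applying the two propositions with different nets also shows that, up to constant factors, $\Phi$ does not depend on the choice of $Z$.

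\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda_n=nr_n^Q$.

For part 1, note that either $r_n\leq n^{-1/(2Q)}$ or $\lambda_n\geq\sqrt n$. In both cases $\lambda_n\geq\frac12a_+\log\log n$ for large $n$. Put $n_j=2^jn$. For $n_j\leq k\leq n_{j+1}$ we have $Y_k\leq Y(n_j,r_{n_{j+1}})$, and the latter roadmap has $\lambda=\lambda_{n_{j+1}}/2$. If $a_+$ is large enough, then for large $n$ Proposition~\ref{prop:upper} applies to all of these roadmaps, with $e^{-c\lambda}\leq(\log n_{j+1})^{-2}$. Summing \eqref{eq:finite} over $j\geq0$ bounds the probability in Definition~\ref{def:uniform} by
\[
 C\Bigl(1+\frac1\theta\Bigr)\sum_{j\geq1}\frac1{(\log n_j)^2}+\frac C{\epsilon\lambda_n^{1/Q}},
\]
which tends to zero. For the last assertion, apply this to solutions of positive clearance whose lengths approach $L^*$.

For part 2, suppose that (a) does not occur. Then Proposition~\ref{prop:lower} applies for all large $n$. If $a_-C_2\leq1/2$, it gives $\lambda_n\leq2a_-(C_2+1)\log\log(1/r_n)$. Either $\lambda_n\leq1$ or $r_n>n^{-1/Q}$, so for large $n$
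\[
 \lambda_n\leq a\log\log n,\qquad a=4a_-(C_2+1).
\]
Choose $a_-$ so that $4C_0^2a\leq1$. Take $\Xfree=B(\xs,1)$ and $0<d(\xs,\xe)\leq1/11$. A sample lies within $r_n$ of $\xs$ with probability $p_n\leq C_0^2\lambda_n/n$.

We finish with the classical argument for the minimum of independent variables \cite{RS}. Let $m_j=2^{j^2}$, and let $E_j$ be the event that no sample with index in $(m_{j-1},m_j]$ lies within $r_{m_j}$ of $\xs$. These events are independent, and $\PP(E_j)\geq\exp(-2m_jp_{m_j})\geq1/j$ for large $j$. So infinitely many of them occur almost surely. An earlier sample lies within $r_{m_j}$ of $\xs$ with probability at most $m_{j-1}p_{m_j}$, which is summable. Hence $\xs$ is almost surely isolated in infinitely many roadmaps, which is (b). Each of (a) and (b) contradicts uniform completeness.
\end{proof}

\subsection{Few cuts give short trajectories}
\label{sec:upper}

We now prove Proposition~\ref{prop:upper}. Fix a solution $\gamma$ of length $L$ and clearance $\delta$ that is resolved at radius $r$. Replace $n$ by a Poisson variable of mean $n/2$. It exceeds $n$ with probability at most $e^{-cn}\leq e^{-c\lambda}$, so it suffices to prove \eqref{eq:finite} for the resulting length $Y$.

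The \emph{tube} is the set of net vertices within $\delta/2$ of $\gamma$. Call a vertex $v$ of the tube closed if $B(v,\rho/2)$ contains no sample, and call all other vertices of $Z$ open. The states are independent, and each vertex is closed with probability at most
\[
 q=e^{-c_1\lambda}
\]
for a constant $c_1>0$.

Let $z_0=\xs$, and let $z_{i+1}$ be the last point along $\gamma$ at distance at most $\rho$ from $z_i$. Stop on reaching the end of $\gamma$, at $z_N=\xe$. The points $z_0,\dots,z_{N-1}$ have pairwise distances at least $\rho$, and
\[
 \sum_id(z_i,z_{i+1})\leq L,\qquad N\leq L/\rho+1\leq9L/r.
\]
Choose $v_i\in Z$ within $\rho$ of $z_i$. Then $\pi=(v_0,\dots,v_N)$ is a walk.

A \emph{repair} of a walk replaces some stretches, no two of which share a step, by walks with the same endpoints. Its \emph{size} is the total number of steps in the replacements. We will establish the following statement.
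\begin{enumerate}
\item[(R)] Except with probability $C(1+L/\delta)e^{-c\lambda}$, the walk $\pi$ has a repair that is open, lies in the tube, and has size at most $CNe^{-c\lambda}$.
\end{enumerate}

\begin{lemma}\label{lem:repair}
Statement \textup{(R)} implies \eqref{eq:finite} for all $\epsilon\geq C\lambda^{-1/Q}$.
\end{lemma}

\begin{proof}
For $0<i<N$, let $\eta_i$ be the smaller of $\rho/2$ and the distance from $z_i$ to the samples. Put $\Xi=\sum_i\eta_i$.

Consider an open repair of size $W$ in the tube. We represent each of its visits by a roadmap vertex. Represent $v_0$ and $v_N$ by $\xs$ and $\xe$. Represent any other retained $v_i$ by the sample nearest to $z_i$. Since $v_i$ is open, this sample is within $3\rho/2$ of $z_i$, and therefore within $3\eta_i$. Represent each remaining visit, to a vertex $v$, by a sample in $B(v,\rho/2)$.

Every representative is within $5\rho/2$ of its net vertex, so consecutive representatives are within $8\rho=r$ of each other. A geodesic between them stays within $\delta/2+5\rho/2+r<\delta$ of $\gamma$, so it is collision-free. The triangle inequality now gives
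\[
 Y\leq L+6\Xi+rW.
\]

The balls $B(z_i,\rho/2)$, $0<i<N$, are disjoint, so the $\eta_i$ are independent. Also $\PP(\eta_i>t)\leq e^{-cnt^Q}$, so $\EE\eta_i^2\leq Cn^{-2/Q}$. Hence
\[
 \EE\,\Xi\leq CL\lambda^{-1/Q},\qquad \operatorname{Var}\Xi\leq CLn^{-1/Q}\lambda^{-1/Q}.
\]
For the repair in (R) we have $rW\leq CL\lambda^{-1/Q}$, and so $6\EE\,\Xi+rW\leq\epsilon L/2$ by the lower bound on $\epsilon$. By Chebyshev's inequality, $6(\Xi-\EE\,\Xi)$ exceeds $\epsilon L/2$ with probability at most $C\lambda^{-1/Q}/(\epsilon^2Ln^{1/Q})\leq C/(\epsilon Ln^{1/Q})$.
\end{proof}

A detour around closed vertices may itself be blocked, and this can happen at every scale. We control all of these detours by induction on the scale. Write $\kappa=\kappa(r)$, and fix an integer $K\geq0$ with $2^K\leq R$.

A \emph{link} of level $k\in\{0,\dots,K\}$ is a triple $e=(u,v,k)$ with $D(u,v)\leq2^k$. It is \emph{alive} if an open walk joins $u$ to $v$ inside $\B(u,2^k)$, and \emph{dead} otherwise. Its \emph{region} is $\B(u,2^{k+1})$ if $k\geq1$, and $\{u,v\}$ if $k=0$. If $e$ is alive, let $T(e)$ be the least number of steps of an open walk from $u$ to $v$ inside the region. If $e$ is dead, let $T(e)=0$.

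The value $T(e)$ depends only on the states in the region of $e$. A dead link has a closed minimal cut for $(u,v,2^k)$, and this cut lies in its region. Thus, if $\kappa q\leq1/2$,
\begin{equation}\label{eq:peierls}
 \PP(e\text{ is dead})\leq\sum_{m\geq1}(\kappa q)^m\leq2\kappa q.
\end{equation}
Two links $(u,w,k-1)$ and $(w,v,k-1)$ are called \emph{halves} of $e$. Every link of positive level has a pair of halves, and their regions lie in its own.

\begin{lemma}\label{lem:links}
There is a constant $C_3$ such that the following holds if $\beta=C_3K^2\kappa q$ satisfies $K\beta\leq1$. For every link $e$ of level $k\in\{1,\dots,K\}$ and every fixed pair of halves,
\begin{equation}\label{eq:stuck}
 \EE\bigl[T(e)\,\mathbf 1\{\text{one of the halves is dead}\}\bigr]\leq\beta2^k.
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:stuck} by induction on $k$, together with
\begin{equation}\label{eq:mean}
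 \EE T(e)\leq(1+k\beta)2^k.
\end{equation}
At level 0, \eqref{eq:mean} holds because $T(e)\leq1$. If both halves $e',e''$ are alive, then $T(e)\leq T(e')+T(e'')$. So \eqref{eq:mean} at level $k-1$ and \eqref{eq:stuck} at level $k$ give \eqref{eq:mean} at level $k$. It remains to prove \eqref{eq:stuck} for $e=(u,v,k)$, assuming that links of each level $j<k$ have $\EE T\leq2^{j+1}$.

\emph{Step 1: a chain of links avoiding a given set.} Let $S\subset Z$ be finite and nonempty, and suppose that some walk from $u$ to $v$ in $\B(u,2^k)$ avoids $S$. We construct a chain $\mathcal C(S)$ of consecutive links from $u$ to $v$, in the manner of a Whitney covering. It depends on $S$ but not on the states.

If $u=v$, take the single link $(u,u,0)$. Otherwise fix such a walk $P$ without repeated vertices, and start at $a=u$. Let $j$ be the largest number in $\{1,\dots,k-1\}$ with $2^{j+1}<D(a,S)$, or let $j=0$ if there is none. Let $a'$ be the last vertex of $P$ with $D(a,a')\leq2^j$. Add the link $(a,a',j)$, and continue from $a'$ until $v$ is reached. The regions of these links lie in the region of $e$ and are disjoint from $S$.

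If $a'\neq v$, then $D(a,a')=2^j$, and all later vertices of $P$ are farther from $a$. So the starting points of the links of level $j$ have pairwise distances at least $2^j$. They lie within $2^{j+2}$ of $S$ if $j<k-1$, and within $2^{j+1}$ of $u$ if $j=k-1$. By \eqref{eq:packing}, there are at most $C_4|S|$ links of each level, for a constant $C_4\geq2$. Therefore
\begin{equation}\label{eq:chain}
 |\mathcal C(S)|\leq C_4k|S|,\qquad \sum_{e'\in\mathcal C(S)}\EE T(e')\leq2C_4|S|2^k.
\end{equation}
We take $C_4$ large enough that also $|\B(u,2^k)|\leq C_4^k$ for $1\leq k\leq K$.

\emph{Step 2: collecting closed cuts.} Suppose that $e$ is alive and one of its halves is dead. Let $\mathcal C(\emptyset)$ be the pair of halves, and start with $S=\emptyset$. As long as $|S|<k$ and $\mathcal C(S)$ contains a dead link, add to $S$ a closed minimal cut of such a link. The set $S$ remains closed and $e$ is alive, so $\mathcal C(S)$ is always defined. Each new cut is nonempty and disjoint from the current $S$, so the process stops.

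Let $\mathcal F_m$ be the deterministic family of all $m$-element sets at which the process can stop, for some assignment of states. Such a set is specified by the sizes $m_1+\dots+m_l=m$ of the successive cuts, together with a link and a cut at each stage. There are at most $2^m$ sequences of sizes. At stage $i$ there are at most $C_4k^2$ links, and each has at most $\kappa^{m_i}$ minimal cuts of size $m_i$. Hence
\begin{equation}\label{eq:count}
 |\mathcal F_m|\,q^m\leq b^m,\qquad b=2C_4K^2\kappa q.
\end{equation}

\emph{Step 3: the expected length.} Suppose that the process stops at $S\in\mathcal F_m$. If $m<k$, then all links of $\mathcal C(S)$ are alive, and so $T(e)\leq\sum_{e'\in\mathcal C(S)}T(e')$. For each fixed $S$, this sum is independent of the event that $S$ is closed, because the regions of its links avoid $S$. If $m\geq k$, we use $T(e)\leq|\B(u,2^k)|\leq C_4^m$.

Summing over $S$ and using \eqref{eq:chain} and \eqref{eq:count}, we bound the left side of \eqref{eq:stuck} by
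\[
 2C_42^k\sum_{m\geq1}mb^m+\sum_{m\geq1}(C_4b)^m.
\]
Take $C_3=10C_4^2$, so that $5C_4b=\beta\leq1$. The bound is then at most $4C_4b2^k+2C_4b\leq\beta2^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:repair}, it suffices to prove (R). Let $K$ be the largest integer with $2^K\leq\min\{N,R,\delta/(2r)\}$. Then $\kappa(K+1)^3\leq Ce^{3\Phi(r)}$. If $C_1$ is large enough, both $2\kappa q$ and $K\beta$ are therefore at most $e^{-c_1\lambda/2}$.

Extend $\pi$ by repeating $v_N$ until its number of steps $N'\leq2N$ is a multiple of $2^K$. Each dyadic interval $[i,i+2^k]\subset[0,N']$ with $k\leq K$ gives a link $(v_i,v_{i+2^k},k)$, and for $k\geq1$ its two dyadic subintervals give a pair of halves. The regions of these links lie within $3\rho2^{K+1}+\rho\leq\delta/2$ of $\gamma$, so they are in the tube.

There are $N'/2^K\leq C(1+L/\delta)$ such links of level $K$. By \eqref{eq:peierls}, all of them are alive except with probability $C(1+L/\delta)e^{-c_1\lambda/2}$. In that case, repeatedly replace a link by its halves whenever both are alive. We end with alive links of level 0, which are open steps, and with alive links $e$ that have a dead half. Replace the stretch belonging to each such $e$ by an open walk of $T(e)$ steps in its region, and discard the stretches that begin at index $N$ or later.

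This gives an open repair of $\pi$ in the tube. Its size is at most the sum of the random variables in \eqref{eq:stuck} over all dyadic links of positive level. That sum has expectation at most
\[
 \sum_{k=1}^K\frac{N'}{2^k}\,\beta2^k\leq2Ne^{-c_1\lambda/2}.
\]
By Markov's inequality, it exceeds $Ne^{-c_1\lambda/4}$ with probability at most $2e^{-c_1\lambda/4}$.
\end{proof}

\subsection{Many cuts prevent completeness}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\sigma=\log(1/r)$. Write $\PP_q$ for the law under which net vertices are closed independently with probability $q$, and write $\leftrightarrow$ for connection by an open walk. Let $I(v)=\{w\in Z:d(v,w)\leq3r\}$. By \eqref{eq:packing}, a constant $\Delta\geq2$ bounds every $|I(v)|$, and hence every degree of the net graph.

\emph{Step 1: from the roadmap to the net graph.} We find $q_0\leq1/2$ with $\log(1/q_0)\leq C(1+\lambda)$ such that, whenever $D(a,b)\leq s$ and $1\leq s\leq R$,
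\begin{equation}\label{eq:weak}
 \PP_{q_0}\bigl(a\leftrightarrow b\text{ in }\B(a,80s)\bigr)\geq r/2.
\end{equation}
If $d(a,b)\leq r$, then $D(a,b)\leq16$, and the probability is at least $2^{-17}$ for any $q_0\leq1/2$. So assume that $L=d(a,b)>r$. By \eqref{eq:compare}, $L\leq3\rho s<1/24$. Choose $\tau\in(11L,12L)$ so that the sphere of radius $\tau$ about $a$ has measure zero, and let $\Xfree$ be $B(a,1)$ with this sphere removed. The task from $a$ to $b$ is straight at radius $r$.

Use a Poisson number of samples with mean $4n$. This number is at least $n$ with probability at least $1/2$, so the task is solved with probability at least $r/2$. A solution stays in $B(a,12L)$. Each of its edges has a sample as an endpoint, because $L>r$. Call a net vertex \emph{lit} if there is a sample within $2r$ of it. Shadowing the solution gives a walk of lit vertices from $a$ to $b$, and by \eqref{eq:compare} this walk lies in $\B(a,80s)$.

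The lit vertices are not independent, so we compare them with an independent process. Partition $X$ into Borel cells $V_w\subset B(w,\rho)$, $w\in Z$. The cells are empty independently, each with probability at least $p=e^{-C\lambda}$. Take independent Bernoulli variables $\zeta_{v,w}$ of mean $p/\Delta$, one for each ordered pair with $w\in I(v)$. The events ``$\zeta_{v,w}=1$ for some $v$'' are independent as $w$ varies, and each has probability at most $p$. We may therefore couple them with the samples so that each of them forces $V_w$ to be empty.

Declare $v$ closed if $\zeta_{v,w}=1$ for all $w\in I(v)$. Vertices are then closed independently, with probability at least $q_0=(p/\Delta)^\Delta$, and a closed vertex is not lit. This proves \eqref{eq:weak}.

\emph{Step 2: making connections likely.} Let $k=\lceil\sigma^3\rceil$ and $q_1=q_0/k$. The union of $k$ independent closed sets of density $q_1$ has density at most $q_0$, and a walk that avoids the union avoids each of them. So the $\PP_{q_1}$-probability $P$ of the event in \eqref{eq:weak} satisfies $P^k\geq r/2$. Hence
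\begin{equation}\label{eq:strong}
 1-P\leq\log(2/r)/k\leq2\sigma^{-2}.
\end{equation}
All probabilities in the rest of the proof refer to $\PP_{q_1}$.

\emph{Step 3: connections inside a ball.} Let $H=\B(u,t)$ with $t\leq R$, and let $z\in H$. Take a shortest path $z=y_0,\dots,y_l=u$, and note that $\B(y_i,i)\subset H$. Starting at index 0, move from index $i$ to index $\min\{l,i+\max(1,\lfloor i/80\rfloor)\}$. This reaches $l$ in at most $C\sigma$ moves.

A move from $i<80$ is a single edge, which is open except with probability at most $2q_1\leq2\sigma^{-2}$. By \eqref{eq:strong}, the ends of any other move are connected in $\B(y_i,i)$ except with probability at most $2\sigma^{-2}$. For small $r$, it follows that $z\leftrightarrow u$ in $H$ with probability at least $3/4$. So any two vertices of $H$ are connected in $H$ with probability at least $1/2$.

\emph{Step 4: counting cuts.} This step is the argument of \cite{EST}, written for vertex cuts in a finite graph. Let $\Pi$ be a minimal cut for $(u,v,t)$ with $m$ vertices, other than $\{u\}$ and $\{v\}$. Let $U$ be the component of $u$ in $H\setminus\Pi$, and let $\Gamma$ be the set of vertices of $U$ adjacent to $\Pi$. Then $|\Gamma|\leq\Delta m$. Consider for the moment only connections inside $U$. An open walk in $H$ from $z\in U$ to $v$ reaches $\Gamma$ before it leaves $U$, so $\PP(z\leftrightarrow\Gamma)\geq1/2$.

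We grow a set $F\subset U$, starting with $F=\{u\}$. Suppose that some $z\in U$ has $\PP(z\leftrightarrow F)<1/4$. Since $U$ is connected and $\PP(u\leftrightarrow F)\geq1/2$, we can choose such a $z$ adjacent to a vertex for which this probability is at least $1/4$. By Harris's inequality, $\PP(z\leftrightarrow F)\geq1/8$. Add $z$ to $F$.

Each addition raises the expected number of open clusters that meet both $F$ and $\Gamma$ by at least $1/2-1/4$. This expectation starts at $1/2$ or more and never exceeds $|\Gamma|$. So the process stops with $|F|\leq4|\Gamma|$, and then $\PP(z\leftrightarrow F)\geq1/4$ for all $z\in U$.

Now require that $u$ is open, that each later member of $F$ is connected to an earlier one, and that each vertex of $\Gamma$ is connected to $F$. By Harris's inequality this has probability at least $8^{-|F|}4^{-|\Gamma|}\geq8^{-5\Delta m}$. Therefore the event
\[
 E_\Pi=\{\Pi\text{ is closed, and every vertex of }\Gamma\text{ is connected to }u\text{ in }U\}
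\]
has probability at least $(8^{-5\Delta}q_1)^m$.

We claim that on $E_\Pi$ the states determine $\Pi$. Let $\mathcal K\subset U$ be the open cluster of $u$ in $H$, and let $\mathcal K^+\subset U\cup\Pi$ consist of $\mathcal K$ and its neighbors in $H$. By minimality, each $w\in\Pi$ lies on a simple path from $u$ to $v$ in $H$ that meets $\Pi$ only at $w$. The part before $w$ shows that $w$ has a neighbor in $\Gamma$, so $w\in\mathcal K^+$. The part after $w$ avoids $U\cup\Pi$. Moreover, every walk from $v$ to $U$ in $H$ meets $\Pi$ first. So $\Pi$ is exactly the set of vertices at which a walk in $H$ from $v$ can first enter $\mathcal K^+$, which proves the claim.

The events $E_\Pi$ are thus disjoint, and $\mathcal N_m(u,v,t)\leq2+(8^{5\Delta}/q_1)^m$. We conclude that $h(r)\leq C+\log(1/q_1)\leq C(\lambda+\log\sigma)$.
\end{proof}

\subsection{Collaborative trajectory planning}

We next give a condition under which the threshold is as small as possible, and check that every fleet satisfies it. The condition is a small-scale form of a standard notion from analysis on metric spaces \cite{Korte}.

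\begin{defi}
The space $X$ is \emph{annularly quasiconvex} if there are $A\geq1$ and $t_0\in(0,1]$ with the following property. For all $x\in X$ and $0<t\leq t_0$, any two points whose distances from $x$ lie in $[t,2t]$ are joined by a trajectory of length at most $At$ that avoids $B(x,t/A)$.
\end{defi}

In statements about such spaces, constants may also depend on $A$ and $t_0$.

\begin{thm}\label{thm:detour}
Suppose that Assumptions~\ref{ass:basic} hold and $X$ is annularly quasiconvex. Then the conclusion of Proposition~\ref{prop:upper} holds whenever $\lambda\geq C$, and $\Phi(r)\asymp\log\log(1/r)$. Consequently, for nonincreasing $r_n\to0$:
\begin{enumerate}
\item If $nr_n^Q\to\infty$, then $\PP(Y_n\leq L^*+\epsilon)\to1$ for every robustly feasible task and every $\epsilon>0$.
\item PRM* is uniformly optimal if $nr_n^Q\geq C\log\log n$ for all large $n$. It is not uniformly complete if $nr_n^Q\leq c\log\log n$ for all large $n$.
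\end{enumerate}
\end{thm}

\begin{proof}
We prove (R), in the notation of Section~\ref{sec:upper}, by rerouting $\pi$ one scale at a time. This is a standard renormalization scheme; see \cite{DRS} for a version on $\mathbb Z^d$. Put
\[
 \Lambda=q^{-1/(30(Q+1))},\qquad s_k=r\Lambda^{k^2}.
\]
Since $\lambda\geq C$, we may assume that $\Lambda$ is large. Let $K\geq0$ be the largest integer with $s_K\leq\min(\delta,t_0)/10$.

Call a vertex \emph{0-bad} if it is closed. Call a vertex $x$ \emph{$(k+1)$-bad} if $B(x,s_{k+1})$ contains two $k$-bad vertices at distance at least $4s_k$ from each other. By induction, whether $x$ is $k$-bad depends only on the states in $B(x,2s_k)$. For $1\leq k\leq K$, a ball of radius $s_k$ contains at most $\Lambda^{(Q+1)k^2}$ vertices. So the numbers $p_k=\sup_x\PP(x\text{ is $k$-bad})$ satisfy $p_0\leq q$ and $p_k\leq\Lambda^{2(Q+1)k^2}p_{k-1}^2$. Using $\sum_jj^22^{-j}=6$ and $(k+1)^2\leq3\cdot2^k$, we get
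\begin{equation}\label{eq:bad}
 \Lambda^{(Q+1)(k+1)^2}p_k\leq\bigl(\Lambda^{15(Q+1)}q\bigr)^{2^k}=q^{2^{k-1}}\qquad(0\leq k\leq K).
\end{equation}
By the choice of $K$, $N+1\leq C(L/\delta)\Lambda^{(K+1)^2}$. So by \eqref{eq:bad}, both of the following hold except with probability $C(1+L/\delta)q^{1/2}$:
\begin{itemize}
\item no vertex of $\pi$ is $K$-bad;
\item for each $k<K$, the balls $B(v_0,s_{k+1})$ and $B(v_N,s_{k+1})$ contain no $k$-bad vertex.
\end{itemize}

Assume both. Let $k<K$, and let $\pi'$ be a walk from $v_0$ to $v_N$ with $N'$ steps and no $(k+1)$-bad vertex. We repair it so that it has no $k$-bad vertex. Put $t=5As_k$. For large $\Lambda$ we have $(A+4)t\leq s_{k+1}\leq t_0$.

Let $x$ be the first $k$-bad vertex of $\pi'$. Since $x$ is not $(k+1)$-bad, all $k$-bad vertices in $B(x,s_{k+1})$ lie in $B(x,4s_k)$. Let $y$ and $z$ be the first and last vertices of $\pi'$ within $2t$ of $x$. The endpoints of $\pi'$ are farther than $2t$ from $x$, so $y$ and $z$ are at distance at least $t$ from $x$. Join them by a trajectory of length at most $At$ that avoids $B(x,5s_k)$, and replace the stretch from $y$ to $z$ by its shadow. The shadow has at most $Cs_k/r$ steps and lies in $B(x,s_{k+1})\setminus B(x,4s_k)$, so it has no $k$-bad vertex.

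The next $k$-bad vertex after $z$ is farther than $2t$ from $x$, and hence at least $s_{k+1}$ from $x$. It is therefore farther than $2t$ from $z$, and we can repeat the construction on the part of $\pi'$ that starts at $z$. Each center is at least $s_{k+1}$ from the previous one, and the first is at least that far from $v_0$. So there are at most $N'r/s_{k+1}$ replacements. The repair has size at most $CN'\Lambda^{-2k-1}$ and stays within $s_{k+1}$ of $\pi'$.

Apply this for $k=K-1,\dots,0$, starting from $\pi$. The result is an open repair of $\pi$ of size at most $CN/\Lambda$. It lies within $\rho+2s_K\leq\delta/2$ of $\gamma$. This proves (R), and Lemma~\ref{lem:repair} gives \eqref{eq:finite} and part 1.

Now take $n=\lceil C'r^{-Q}\rceil$ for a large constant $C'$. By \eqref{eq:finite} with $\epsilon=1$, every straight task is solved with probability at least $1/2$. Proposition~\ref{prop:lower} then gives $h(r)\leq C\log\log(1/r)$. Part 2 follows from Theorem~\ref{thm:main}, because for large $n$ we have $r_n\geq n^{-1/Q}$ in its first case and $r_n\leq n^{-1/(2Q)}$ in its second.
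\end{proof}

\begin{thm}\label{thm:fleet}
Let $k\geq2$ and $1\leq p\leq\infty$, and let $X_1,\dots,X_k$ satisfy Assumptions~\ref{ass:basic} with dimensions $Q_i$. Give $X=X_1\times\dots\times X_k$ the product measure and the metric $d(x,y)=\|(d_i(x_i,y_i))_i\|_p$. Then Theorem~\ref{thm:detour} applies to $X$, with $Q=\sum_iQ_i$.
\end{thm}

\begin{proof}
The product satisfies Assumptions~\ref{ass:basic} by \cite[Thm.~II.4]{LS}. Each factor is geodesic and has more than one point. So for $t$ below a fixed $t_0$ and any $x\in X$, there is $a\in X$ with $d_i(a_i,x_i)=t$ for all $i$.

If $t\leq d(x,y)\leq2t$, then $d_i(x_i,y_i)\geq t/k$ for some $i$. Hold system $i$ still while each of the other systems $j$ moves along a geodesic to $a_j$, and then move system $i$ to $a_i$. This joins $y$ to $a$ outside $B(x,t/k)$, with length at most $3kt$. Joining two such points through $a$ gives annular quasiconvexity with $A=6k$.
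\end{proof}

The detour condition concerns $X$ and not $\Xfree$. Collisions between vehicles are encoded in $\Xfree$, so they are covered by the theorem.

\section{Applications}
\label{sec:applications}

We compute the threshold in the three kinds of state spaces considered in \cite{LS}.

\subsection{Robots on rails: a simple example}

A robot on one rail has state space $\R$. Take net vertices $u,v$ with $D(u,v)=R$. The vertices in any closed interval of length $3\rho$ between them form a cut with at most four elements. There are at least $cR$ disjoint intervals of this kind, and each contains a minimal cut. So $h(r)\asymp\log(1/r)$, and a single rail needs the full logarithm.

Two robots on rails have state space $\R^2$ with an $\ell^p$ metric. By Theorem~\ref{thm:fleet}, the threshold radius is $(\log\log n/n)^{1/2}$ for every $p$. The second robot lets the planner move around a gap in the samples, which a single robot cannot do.

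\subsection{Reeds-Shepp Vehicles}

The state space of a Reeds-Shepp car is a three-dimensional Lie group with a left-invariant sub-Finsler metric, and its planes of allowed directions form a contact structure. It satisfies Assumptions~\ref{ass:basic} with $Q=4$ \cite[Thm.~III.3]{LS}.

\begin{thm}
For $k\geq1$ Reeds-Shepp cars and any coupling parameter, the conclusions of Theorem~\ref{thm:detour} hold with $Q=4k$.
\end{thm}

\begin{proof}
For $k\geq2$ this is Theorem~\ref{thm:fleet}. For $k=1$, Darboux's theorem gives a bi-Lipschitz map from a small ball onto a neighborhood of the origin in the sub-Riemannian Heisenberg group, taking the center to the origin. The complement of the origin is a connected open subset of a geodesic space. Hence any two points of a fixed compact annulus are joined by a trajectory of bounded length that keeps a definite distance from the origin. Indeed, one covers the annulus by finitely many small balls and joins their centers. The Heisenberg dilations carry this property to all scales, and the bi-Lipschitz map carries it to small annuli about the center of the ball. By left-invariance it holds about every point, with the same constants.
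\end{proof}

\subsection{Fractal Trajectory Planning}

We finish by showing that the cut entropy produces thresholds between the two extremes. In these examples the lower bound holds for one fixed task without obstacles, even for convergence in probability and with a tolerance at the endpoints.

The Sierpinski gasket of side 1 consists of $3^j$ \emph{triangles of level $j$}, each a copy of the gasket with side $2^{-j}$. Every triangle has a top, a left, and a right subtriangle. Fix a set $J$ of positive integers. For each $j\in J$, delete the midpoint of the bottom side of every triangle of level $j-1$. Give the remaining set its path metric, and let $\Sierp_J$ be the completion. The effect is to split each deleted point in two, so that the corresponding left and right subtriangles no longer touch. The gasket itself is $\Sierp_\emptyset$.

The slanted sides of all triangles survive. Following them joins any point of a triangle of level $j$ to its top corner with length at most $2^{-j}$, so the triangle has diameter at most $2^{1-j}$. Triangles of level $j$ meet only at corners, and distinct corners of that level are at least $2^{-j}$ apart. Thus $\Sierp_J$ is a compact length space, and so it is geodesic. A ball of radius $2^{-j}$ meets boundedly many triangles of level $j$ and contains one of level $j+2$. The measure that gives mass $3^{-j}$ to each triangle of level $j$ therefore satisfies \eqref{eq:ahlfors} with $Q=\log3/\log2$, uniformly in $J$. Put
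\[
 f(m)=|J\cap[1,m]|,\qquad \Psi_J(r)=f\bigl(\lfloor\log_2(1/r)\rfloor\bigr)+\log\log(1/r).
\]

\begin{thm}\label{thm:fractal}
In $\Sierp_J$ we have $\Phi(r)\asymp\Psi_J(r)$ for small $r$. Moreover, let $\Xfree=\Sierp_J$, and let $\xs$ and $\xe$ be its top and left corners. If $r_n\to0$ and $nr_n^Q\leq c\Psi_J(r_n)$, then with probability tending to 1 the roadmap has no path from $B(\xs,1/4)$ to $B(\xe,1/4)$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We use a recursion of the kind familiar from percolation on the gasket \cite{Shinoda}. Take a straight task of length $L$ and a Poisson number of samples with mean $n/2$. Let $m$ be the least integer with $2^{2-m}\leq r$, and choose $j_0\leq m$ with $L<2^{-j_0}\leq2L$. The geodesic meets at most one corner of level $j_0$. So its endpoints lie in triangles $T,T'$ of that level that are equal or share a corner. The $r$-neighborhoods of $T$ and $T'$ are free of obstacles.

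Call a triangle of level $m$ in $T\cup T'$ \emph{occupied} if it contains a sample. These events are independent, and each fails with probability at most $q=e^{-c\lambda}$. Samples in occupied triangles that touch are joined in the roadmap. Say that two corners of a triangle are \emph{joined} if they lie in one component of the union of the occupied triangles within it. A corner is \emph{isolated} if it is joined to neither of the others. A triangle is \emph{full} if no corner is isolated, in which case all three are joined.

Let $b_j$ be the largest probability that a given corner of a given triangle of level $j$ in $T\cup T'$ is isolated. Then $b_m\leq q$. A triangle whose three subtriangles are full is full, so $b_{j-1}\leq9b_j$. If $j\notin J$, then any two full subtriangles connect all three midpoints and their own two outer corners. So a corner can be isolated only if it is isolated in its own subtriangle or at least two subtriangles are not full. This gives $b_{j-1}\leq b_j+27b_j^2$ for $j\notin J$.

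If $108m9^{f(m)}q\leq1$, then induction gives $b_j\leq2\cdot9^{f(m)}q$ for $j_0\leq j\leq m$, because each level outside $J$ contributes a factor of at most $1+1/(2m)$. Each endpoint lies in a nested sequence of triangles of levels $m,\dots,j_0$, ending with $T$ or $T'$, and each of these shares a corner with the next. If all of them are full, the task is solved. So the failure probability with $n$ samples is at most $12(m+1)9^{f(m)}q+e^{-cn}$, which is below $1/2$ once $\lambda\geq C\Psi_J(r)$. Proposition~\ref{prop:lower} now gives $\Phi(r)\leq C\Psi_J(r)$.

\emph{Lower bound.} This time choose $m$ with $2r<2^{-m}\leq4r$. A \emph{gate} of a triangle is a pair of corners of level $m$ in it, other than its own corners, that meets every path within the triangle from its left corner to another of its corners. Let $g_j$ be the largest number of disjoint gates in a triangle of level $j$.

A triangle of level $j-1<m$ inherits the gates of its left subtriangle, and the top and right corners of that subtriangle form one more. If $j\in J$, it also inherits the gates of its top subtriangle, which every such path must enter at the left corner and cross. Hence $g_{j-1}\geq g_j+1$ always, and $g_{j-1}\geq2g_j+1$ for $j\in J$. It follows that
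\[
 g_2\geq\max\{m-2,\ 2^{f(m)-2}-1\},
\]
and so $\log g_2\geq c\Psi_J(r)$ for small $r$.

Let $T_0$ be the top triangle of level 1. A path from $B(\xs,1/4)$ to $B(\xe,1/4)$ starts in the top subtriangle of $T_0$ and leaves $T_0$ through its left or right corner. So it meets all $g_2$ gates of the left subtriangle of $T_0$, or all of their mirror images in the right subtriangle.

Call a gate \emph{blocked} if no sample lies within $r$ of either of its points. No roadmap edge meets a blocked gate. With a Poisson number of samples of mean $2n$, disjoint gates are blocked independently, each with probability at least $e^{-C\lambda}$. So the roadmap with $n$ samples contains such a path with probability at most
\[
 2\exp\bigl(-g_2e^{-C\lambda}\bigr)+e^{-cn}.
\]
If $\lambda\leq c\Psi_J(r)$ with $c$ small enough, the first term is at most $2\exp(-\sqrt{g_2})$. This proves the last assertion.

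Finally, take $n=\lceil C_1\Phi(r)r^{-Q}\rceil$. By Proposition~\ref{prop:upper}, the same task is then solved with probability tending to 1 as $r\to0$. So $\lambda>c\Psi_J(r)$ for this $n$ and small $r$, which gives $\Phi(r)\geq c\Psi_J(r)$.
\end{proof}

The threshold for $nr_n^Q$ is thus $\log\log n$ on the gasket, $\sqrt{\log n}$ when $J$ is the set of squares, and $\log n$ when $J$ contains all positive integers. Any nondecreasing integer-valued $f$ with $f(0)=0$ and increments at most 1 can occur. All of these spaces have the same dimension, so the dimension alone does not determine the threshold.

\section{Summary and Conclusions}

We found the threshold radius for uniform almost-sure optimality of PRM*, up to constant factors in $nr_n^Q$, in every geodesic space that is Ahlfors-regular on small scales. It coincides with the threshold for uniform completeness and is governed by the number of minimal cuts in balls. The factor $\log n$ is needed on a single rail and on some fractals. It drops to $\log\log n$ for the Sierpinski gasket, for the Reeds-Shepp car, and for every fleet of two or more systems.

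Two questions are left open here. The first is the threshold for convergence in probability in a general space, since the term $\log\log(1/r)$ is then needed on the gasket but not for fleets. The second is the threshold for one fixed task in a space whose geometry varies from place to place. It may be smaller than the uniform threshold, because a given trajectory need not pass through the worst bottlenecks.

\end{document}
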